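# SPHERICALLY SYMMETRIC MINIMAX ESTIMATORS OF A NORMAL MEAN WITH UNKNOWN SCALE: BAYES AND ADMISSIBILITY BOUNDS

Claude

*Autonomous unpublished manuscript*

The mean of a $p$-variate normal distribution with covariance matrix $\sigma^2D$, $p>2$, is estimated under squared error divided by $\sigma^2$. Let $k$ be the ratio of the trace of $D$ to its largest eigenvalue. For known $\sigma^2$, Bock found spherically symmetric minimax estimators which are proper Bayes if $k>p/2+2$ and admissible if $k\ge p/2+1$. When $\sigma^2$ is estimated with $n$ degrees of freedom, these bounds move in opposite directions. A spherically symmetric proper Bayes minimax estimator exists if and only if $k>p/2+2+p/n$. A spherically symmetric admissible minimax estimator exists for some $k<p/2+1$, which is impossible for known $\sigma^2$. For fixed $p$, the second bound cannot be lowered by more than $O(n^{-1/2})$.

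**1. Introduction and summary.** Let $X$ be $p$-variate normal with mean $\theta$ and covariance matrix $\sigma^2D$, where $p>2$ and $D$ is a known positive definite matrix. Let $S/\sigma^2$ be an independent chi-square $(n)$ variable, $n\ge1$. Both $\theta$ and $\sigma^2$ are unknown, and the risk of an estimator $\delta$ is

$$R(\delta;\theta,\sigma^2)=E|\delta(X,S)-\theta|^2/\sigma^2 .$$

Thus $\delta$ is minimax if its risk never exceeds $\operatorname{tr}D$. Call $\delta$ *spherically symmetric* if $\delta=h(X'D^{-1}X,S)X$ for a real-valued function $h$. Admissibility and the Bayes property always refer to this loss and to the class of all estimators. Let $d_L$ and $d_s$ be the largest and smallest eigenvalues of $D$, and put $k=\operatorname{tr}D/d_L$.

For known $\sigma^2$, Bock [2] gave three bounds for spherically symmetric minimax estimators. One different from $X$ exists if and only if $k>2$ (see also Brown [4]). A proper Bayes one exists if and only if $k>p/2+2$, which extends a theorem of Strawderman [13]. An admissible one exists if $k\ge p/2+1$, by results of Brown [3]. For unknown $\sigma^2$ she established only the first bound.

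The closest work on the other two questions with unknown $\sigma^2$ has $D=I_p$. Strawderman [14] constructed proper Bayes minimax estimators for $p\ge5$ and sufficiently large $n$. Maruyama and Strawderman obtained admissible minimax generalized Bayes estimators for $n(p-4)>2p$ in [9], and for all $p\ge3$, $n\ge2$ in [10]. In [8] they showed, for $n\ge 3$ and under regularity conditions, that a scale equivariant estimator is inadmissible if its limiting shrinkage constant is below the James–Stein value $(p-2)/(n+2)$. Bock's range for this constant ends at $2(k-2)/(n+2)$. One would therefore expect the bound $p/2+1$ to persist for unknown $\sigma^2$.

In Section 2 a sharp bound is obtained for the bias of a spherically symmetric minimax estimator. It is smaller than the bound for known $\sigma^2$ by the factor $n/(n+2)$.

In Section 3 it is shown that a spherically symmetric proper Bayes minimax estimator exists if and only if $k>p/2+2+p/n$. In particular, none exists in any dimension if $n\le2$.

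In Section 4 the expectation above is shown to be false. For every $p>2$ and $n\ge1$, an admissible spherically symmetric estimator is constructed which is minimax for $k\ge p/2+1-\varepsilon_0$, where $\varepsilon_0>0$. Its prior oscillates in $\log\sigma$, and it is not scale equivariant. In the other direction, no spherically symmetric admissible minimax estimator exists unless $p-2\le2(k-2)+A_p((k-2)/n)^{1/2}$, where $A_p$ depends only on $p$. For known $\sigma^2$ none exists unless $k\ge p/2+1$. The number $\varepsilon_0$ given by the construction is small, and its best value is not determined.

**2. The bias of a minimax estimator.** Put

$$Y=D^{-1/2}X,\qquad \mu=D^{-1/2}\theta,\qquad \eta=\sigma^{-2},\qquad \lambda=\eta|\mu|^2,$$

$$K=k-2,\qquad P=p-2,\qquad C=2K/(n+2).$$

Let $f_{\mu,\eta}$ be the density of $(Y,S)$. The letter $A$ denotes positive constants which may change from line to line.

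Write a spherically symmetric estimator as $\delta=D^{1/2}(Y-g)$ with $g=\phi(|Y|^2,S)Y$, and suppose that it is minimax. Then $E|g|^2$ is always finite, so $\bar g(\mu,\eta)=Eg$ is smooth, and

$$R-\operatorname{tr}D=\eta E[g'Dg]-2\operatorname{tr}(D\nabla_\mu\bar g).$$

By symmetry, $\bar g=\gamma(\rho,\eta)\mu/\rho$ with $\rho=|\mu|$. Define the scaled bias $B(\rho,\eta)=\eta\mu'\bar g=\eta\rho\gamma$. Subscripts $u$ and $v$ denote derivatives with respect to $u=\log\rho$ and $v=\log\sigma$.

If $\mu$ is an eigenvector for $d_L$, then $g'Dg\ge d_L(\mu'g)^2/\rho^2$ and $\operatorname{tr}(D\nabla\bar g)=d_L(\gamma_\rho+(k-1)\gamma/\rho)$. Hence

$$E(\eta\mu'g)^2\le2(B_u+KB). \tag{1}$$

Averaging the risk over the directions of $\mu$ gives instead

$$\eta E|g|^2\le2\operatorname{div}\bar g=2(B_u+PB)/\lambda . \tag{2}$$

Finally, put $Z=\eta Y'g$, so that $EZ=B+\operatorname{div}\bar g$.

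The bound on $B$ in Lemma 1 is the information inequality argument of [12], [13] and [2]. The lemma uses only one value of $\sigma^2$ at a time.

LEMMA 1. *Let $\delta$ be spherically symmetric and minimax. If $k\le2$, then $g=0$ a.e. If $k>2$, then $0\le B\le2K$, $B^2\le4p\lambda$ and*

$$\eta E|g|^2\le2\operatorname{div}\bar g\le A(1+\lambda)^{-1/4},$$

*where $A$ depends only on $p$.*

PROOF. By Jensen's inequality, (1) and (2) give $B_u\ge B^2/2-KB$ and $B_u\ge B^2/2-PB$. By the first inequality, a value $B>\max(2K,0)$ would make $B$ infinite at a finite larger $u$. By the second, a value $B<0$ would make $B$ infinite at a finite smaller $u$. Thus $0\le B\le\max(2K,0)$. If $k\le2$, then $B\equiv0$, and (2) gives $g=0$.

Since $\operatorname{div}\bar g=\eta E(Y-\mu)'g\le(p\eta E|g|^2)^{1/2}$, (2) implies $\eta E|g|^2\le4p$. Hence $\operatorname{div}\bar g\le2p$ and $B^2\le4p\lambda$.

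For the last bound, rescale so that $\eta=1$. The second derivatives of $\bar g$ in $\mu$ are bounded, by the Schwarz inequality, and $0\le\gamma\le2p/\rho$. Taylor's formula with step $\rho^{-1/2}$ gives $\gamma_\rho\le A\rho^{-1/2}$. Thus $\operatorname{div}\bar g=\gamma_\rho+(p-1)\gamma/\rho\le A\lambda^{-1/4}$ for $\lambda\ge1$. □

The estimator $X$ is inadmissible, and hence is not proper Bayes. It is therefore assumed from now on that $k>2$.

THEOREM 1. *Every spherically symmetric minimax estimator satisfies*

$$0\le B\le nC=2(k-2)\,n/(n+2)$$

*for all $\theta$ and $\sigma^2$. The constant is best possible.*

PROOF. Differentiation of the density gives $\bar g_v=E[g(\eta S-n)]+\Delta_\mu\bar g$. Also

$$\mu'\Delta_\mu\bar g=\rho\gamma_{\rho\rho}+(p-1)(\gamma_\rho-\gamma/\rho)=\lambda^{-1}\{B_{uu}+(p-4)B_u-2PB\}.$$

With $U=\eta\mu'g$, it follows that

$$E[U\eta S]=B_v+(n+2)B-\lambda^{-1}\{B_{uu}+(p-4)B_u-2PB\}.$$

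Since $E(U-C\eta S)^2\ge0$, we have $EU^2\ge2CE[U\eta S]-C^2n(n+2)$. Insert this in (1) and use $C(n+2)=2K$ and $B\ge0$. The result is

$$K(B-nC)\le B_u-CB_v+C\lambda^{-1}\{B_{uu}+(p-4)B_u\}. \tag{3}$$

Suppose $\sup B>0$. As $B$ is bounded, $B-\varepsilon(1+u^2+v^2)^{1/2}$ has a maximum on the plane. At a maximizing point, $|B_u|\le\varepsilon$, $|B_v|\le\varepsilon$ and $B_{uu}\le\varepsilon$. As $\varepsilon\to0$, the value of $B$ at this point tends to $\sup B$, so $\lambda\ge B^2/4p$ stays away from zero. Thus (3) gives $\sup B\le nC$.

The estimator with $g=CSY/|Y|^2$ is minimax by Theorem 7 of [2], and its scaled bias tends to $nC$ as $\lambda\to\infty$. □

**3. Proper Bayes estimators.** The priors used in the constructions are described first. For $\alpha,\beta>0$, let $\eta=\alpha+\beta$ and let $\mu$ be normal with mean zero and covariance matrix $(\beta^{-1}-\eta^{-1})I_p$. Give $(\alpha,\beta)$ the measure $\eta^{-n/2}\beta^{-p/2}\nu(d\alpha,d\beta)$, and call the result the prior *generated by* $\nu$. Put

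$$r=s+|y|^2,\qquad M(s,r)=\int e^{-(\alpha s+\beta r)/2}\,d\nu .$$

The marginal density of $(Y,S)$ is proportional to $s^{n/2-1}M$, and $E[\mu\mid y,\alpha,\beta]=(1-\beta/\eta)y$. For every $D$, the Bayes estimator therefore has

$$\phi=\frac{M_r}{M_s+M_r}=\frac{\chi s}{r+\chi s},\qquad\text{where }\ \chi=\frac{rM_r}{sM_s}. \tag{4}$$

Here and below, $s$ and $r$ are treated as independent variables in partial derivatives.

THEOREM 2. *A spherically symmetric proper Bayes minimax estimator exists if and only if $k>p/2+2+p/n$.*

PROOF. The condition is equivalent to $nC>p$. Suppose it holds, and choose $c$ with $p/n<c<C$. Let $\nu$ be the measure $d\beta/\beta$ on the curve $\alpha=\beta^{-c}$. The prior has total mass

$$\int_0^\infty(\beta+\beta^{-c})^{-n/2}\beta^{-p/2-1}\,d\beta<\infty .$$

Integrating the derivative of $\exp[-(\beta^{-c}s+\beta r)/2]$ over $\beta>0$ shows that $\chi\equiv c$. The Bayes estimator is thus

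$$\Big(1-\frac{c}{F+c+1}\Big)X,\qquad F=X'D^{-1}X/S. \tag{5}$$

It is minimax by Theorem 5 of [2], since $c<C$ and $F/(F+c+1)$ is non-decreasing with values in $[0,1]$.

Conversely, let $\delta$ be spherically symmetric, minimax and Bayes for a probability measure $\pi$ on $(\mu,\eta)$. If $\eta E|\psi(Y,S)|^2$ is bounded, then perturbing $g$ by small multiples of $D^{-1}\psi$ shows that

$$\int\eta E[(Y-\mu-g)'\psi]\,d\pi=0. \tag{6}$$

For $z\in\mathbb R^p$ and $t\ge1$, let $H_z(y)=e^{-|y-z|^2/2}$ and

$$I(t)=\int E\big[\{\operatorname{div}(YH_z)-ZH_z\}e^{-tS/2}\big]\,d\pi .$$

The function $H_ze^{-ts/2}f_{\mu,\eta}$ is a positive multiple of a mixture, over $\mu^*$, of the densities $f_{\mu^*,\eta+t}$. By Lemma 1, $EZ$ is nonnegative and bounded, so

$$0\le E[ZH_ze^{-tS/2}]\le A\,E[H_ze^{-tS/2}].$$

Hence $I(t)$ exists and tends to zero as $t\to\infty$.

The function $\psi=YH_z(e^{-S/2}-e^{-tS/2})$ has $|\psi|^2$ bounded by a multiple of $S$. By (6) and integration by parts, $I(1)=I(t)$. Therefore $I(1)=0$.

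For $t=1$ the mixture reduces to the single point $\mu^*=(\eta\mu+z)/(\eta+1)$, and the multiple is

$$w_z=\Big(\frac\eta{\eta+1}\Big)^{(p+n)/2}\exp\Big[-\frac{\eta|z-\mu|^2}{2(\eta+1)}\Big]\le e^{-|\mu^*-z|^2/2}.$$

Let $N(z)=\int w_z\,d\pi=\int E[H_ze^{-S/2}]\,d\pi$. This function is smooth, positive and integrable. Since $\operatorname{div}_y(yH_z)=-(\Delta_z+z'\nabla_z)H_z$, the equation $I(1)=0$ reads

$$-(\Delta N+z'\nabla N)=\int w_z\,\frac\eta{\eta+1}\,(B+\operatorname{div}\bar g)\big|_{(\mu^*,\eta+1)}\,d\pi .$$

By Theorem 1 and Lemma 1, the last factor is at most $nC+A(1+|\mu^*|^2)^{-1/4}$.

Let $\bar N(x)$ be the mean of $N$ over the sphere $|z|=x$, and let $q=-\bar N'/\bar N$. Average the last equation over this sphere, splitting the integral according to whether $|\mu^*-z|\le x/2$. For $x\ge1$ this gives

$$q'=q^2-\Big(x+\frac{p-1}x\Big)q+Q,\qquad Q\le\min\Big\{A,\ nC+Ax^{-1/2}+\frac{Ae^{-x^2/8}}{\bar N}\Big\}. \tag{7}$$

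Because $\pi$ charges a compact set, $\bar N\ge A^{-1}e^{-a_0x^2/2}$ for some $0<a_0<1$. Fix $a_1\in(a_0,1)$. Then $q(x)<a_1x$ for arbitrarily large $x$. By (7), $q'<0$ at every large $x$ where $q=a_1x$. Hence $q<a_1x$ for all large $x$.

For such $x$, $q'\le-(1-a_1)xq+A$ whenever $q\ge0$. So $q$ cannot cross the curve $A_1/x$ from below if $A_1$ is large. Thus $q\le A_1/x$, and $\bar N$ is bounded below by a power of $x$.

Now (7) improves to $q'\le-xq+nC+Ax^{-1/2}$ whenever $q\ge0$. The same crossing argument gives $q\le nC/x+A_2x^{-3/2}$ for some $A_2$. Hence $\bar N(x)\ge A^{-1}x^{-nC}$ for large $x$. Since $N$ is integrable, $nC>p$. □

For $D=I_p$, (5) is the estimator of Maruyama and Strawderman [7], [9], who derived it from an improper prior. The device of representing an invariant procedure as proper Bayes goes back to Kiefer and Schwartz [6].

**4. Admissible estimators.** Throughout this section and the Appendix,

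$$a=(p-2)/2,\qquad b=(n+2)/2,\qquad c=a/b .$$

With this $c$, the estimator (5) corresponds to $M=s^{-b}r^{-a}$, and is the borderline admissible estimator of [10]. The construction below adds to $M$ a small oscillation whose crests cross the curves $sr^c=\text{constant}$ at a small angle. The prior changes only by a bounded factor, which preserves admissibility. The function $\chi$ then oscillates about a mean which is *smaller* than $c$, and the chi-square distribution averages out the oscillation.

THEOREM 3. *For every $p>2$ and $n\ge1$ there are a number $\varepsilon_0>0$ and a function $h$, both depending only on $p$ and $n$, such that $h(X'D^{-1}X,S)X$ is generalized Bayes and admissible for every $D$, and has risk everywhere less than $\operatorname{tr}D$ if $k\ge p/2+1-\varepsilon_0$.*

PROOF. Choose $\omega$ and $\kappa$ as in Lemma 2, Appendix. For a function $m(\xi,\zeta)$ write

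$$\Theta[m]=\frac{(1+c)m_\xi+\omega m_\zeta}{bm-\omega m_\zeta},$$

and let $\Theta_1(\zeta)=\Theta[1+\kappa\cos\zeta]$. If $W$ has the gamma distribution with shape $b$, Lemma 2 gives

$$3\vartheta:=\inf_tE\,\Theta_1(\omega\log W+t)>0. \tag{8}$$

Let $T$ be smooth and non-decreasing, with $T=0$ on $(-\infty,1]$ and $T=1$ on $[2,\infty)$. Let $L$ be smooth, positive, non-decreasing, and constant on each side of $[-1,3]$. Put

$$m_0(\xi,\zeta)=L(\xi)\{1+\kappa T(\xi)\cos\zeta\},\qquad\Theta_0=\Theta[m_0].$$

The denominator of $\Theta_0$ is at least $bL/2$. Take $L'/L$ so large on $[0,2]$ that

$$\Theta_0\ge2\vartheta+2(1+c)\max|\Theta_1|\quad(0\le\xi\le2),\qquad\quad\Theta_0\ge\Theta_1\quad(\xi\ge2). \tag{9}$$

The second inequality holds because $L'\ge0$. All these choices are now fixed. A small $\varepsilon>0$ remains to be chosen, and the terms $O(\cdot)$ below are uniform in $(y,s)$.

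*The prior.* For complex $a',b'$ with positive real parts and a bounded function $f$, let

$$\nu[a',b',f]=\frac{\alpha^{b'-1}\beta^{a'-1}f(\varepsilon\log(\alpha/\beta))}{2^{a'+b'}\Gamma(a')\Gamma(b')}\,d\alpha\,d\beta .$$

Take

$$\nu=\nu[a,b,L]+\kappa\operatorname{Re}\nu[a-i(c+\varepsilon)\omega,\ b-i\omega,\ LT]. \tag{10}$$

This is a signed measure. By Lemma 3, Appendix, the prior density which it generates is nevertheless positive for small $\varepsilon$. Formula (4) holds by linearity.

Set

$$\xi=\varepsilon\log(r/s)\ge0,\qquad\zeta=\omega\{\log s+(c+\varepsilon)\log r\}.$$

The transform $M$ of $\nu[a',b',f]$ is $s^{-b'}r^{-a'}f_\varepsilon(\xi)$, where

$$f_\varepsilon(\xi)=\frac1{\Gamma(a')\Gamma(b')}\iint f\big(\xi+\varepsilon\log(\alpha/\beta)\big)\alpha^{b'-1}\beta^{a'-1}e^{-\alpha-\beta}\,d\alpha\,d\beta .$$

For both terms of (10), $f_\varepsilon-f$ and its first two derivatives are $O(\varepsilon)$. Thus $M=s^{-b}r^{-a}m(\xi,\zeta)$, where $m-m_0$ and its derivatives up to order two are $O(\varepsilon)$.

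On functions of $(\xi,\zeta)$,

$$r\partial_r=\varepsilon\partial_\xi+(c+\varepsilon)\omega\partial_\zeta,\qquad s\partial_s=-\varepsilon\partial_\xi+\omega\partial_\zeta .$$

Substitution in (4) gives

$$\chi=c-\varepsilon\,\frac{(1+c)m_\xi+\omega m_\zeta}{bm-\omega m_\zeta+\varepsilon m_\xi}=c-\varepsilon\Theta_0+O(\varepsilon^2). \tag{11}$$

The derivatives $\chi_\xi$ and $\chi_\zeta$ are $O(\varepsilon)$. So are both coefficients of the operator $r\partial_r-\chi s\partial_s=\varepsilon(1+\chi)\partial_\xi+(c+\varepsilon-\chi)\omega\partial_\zeta$. Hence

$$r\chi_r=O(\varepsilon),\qquad s\chi_s=O(\varepsilon),\qquad r\chi_r-\chi s\chi_s=O(\varepsilon^2). \tag{12}$$

By (11), $\phi>0$ and $|g|\le As/|y|$ for small $\varepsilon$. The estimator is therefore admissible by Lemmas 3 and 4, Appendix.

*The risk.* Integration by parts in $y$ gives

$$R-\operatorname{tr}D=E[(\eta\phi^2-4\phi_r)Y'DY-2\phi\operatorname{tr}D].$$

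Here $-\phi_r=\phi(1-r\chi_r/\chi)/(r+\chi s)>0$ and $\phi|y|^2\le\chi s$. Since $Y'DY\le d_L|Y|^2$,

$$R-\operatorname{tr}D\le d_LE\big[\eta S\phi\chi-\phi\{2K+4r\chi_r/\chi\}\big].$$

Apply the identity $E[\eta S\,G(S)]=E[nG+2SG']$ to $G=\phi\chi$, with $y$ fixed. Then

$$nG+2sG'=\phi\Big\{(n+2)\chi+4s\chi_s+4s\chi_r-\frac{2\chi s(1+\chi+s\chi_s+s\chi_r)}{r+\chi s}\Big\}.$$

The sum of the last two terms is negative for small $\varepsilon$, because $s\chi_r=O(\varepsilon)s/r$.

Put $\varepsilon_0=(n+2)\varepsilon\vartheta/2$. If $k\ge p/2+1-\varepsilon_0$, then $2K\ge(n+2)(c-\varepsilon\vartheta)$, and (11) and (12) give

$$R-\operatorname{tr}D\le-d_L(n+2)\,\varepsilon\,E\big[\phi\{\Theta_0-\vartheta+O(\varepsilon)\}\big]. \tag{13}$$

Let

$$\phi_0=\frac{cs}{|y|^2}\,e^{-s/|y|^2},\qquad\zeta_0=\omega\{\log s+(c+\varepsilon)\log|y|^2\}.$$

For small $\varepsilon$, $\phi_0\le2(1+c)\phi$ everywhere. If $\xi\ge2$, then $s/r\le e^{-2/\varepsilon}$, so $\phi=\phi_0(1+O(\varepsilon))$ and $\zeta=\zeta_0+O(\varepsilon)$. In both cases of (9) it follows that

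$$\phi\{\Theta_0-\vartheta+O(\varepsilon)\}\ge\phi_0\{\Theta_1(\zeta_0)-2\vartheta\}.$$

Given $Y$, the product of $\phi_0$ and the density of $S$ is proportional to a gamma density with shape $b$. By (8), the right-hand side has expectation at least $\vartheta E\phi_0>0$. So (13) is negative for all $\theta$ and $\sigma^2$. □

The function $h$ does not depend on $D$, and we may take $\varepsilon_0<1/2$. By Theorem 1, its scaled bias never exceeds $n(p-2-2\varepsilon_0)/(n+2)$. Thus even for $D=I_p$ there is an admissible estimator whose scaled bias stays uniformly below the limiting scaled bias $n(p-2)/(n+2)$ of the James–Stein estimator.

The next theorem limits the improvement which any construction can give.

THEOREM 4. *There is a constant $A_p$, depending only on $p$, such that every spherically symmetric minimax estimator is inadmissible if*

$$p-2>2(k-2)+A_p\big((k-2)/n\big)^{1/2}.$$

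PROOF. Let $\delta$ be spherically symmetric and minimax. The improvement is built from its scaled bias $B$. Put $\tau=(K/Pn)^{1/2}\le n^{-1/2}$. For an integer $j\ge1$ and a number $\ell\ge j$, let

$$H(y)=\frac{|y|^{2j-2}}{(\ell+|y|^2)^j},\qquad F(y,s)=1+\frac{\tau B(|y|,n/s)}{2K},\qquad\psi=sHFy .$$

Then $1\le F\le1+\tau$, $|y|^2H\le1$ and

$$\operatorname{div}\psi=sH\Big\{F\Big(P+\frac{2j\ell}{\ell+|y|^2}\Big)+\frac{\tau B_u(|y|,n/s)}{2K}\Big\}.$$

By (2) and Lemma 1, $|\operatorname{div}\psi|\le A(1+s)$.

It will be shown that $j$, $\ell$ and $G_0>0$ can be chosen so that

$$G:=\frac{E[\operatorname{div}\psi-t\eta g'\psi]}{ES\cdot EH}\ge G_0\qquad\text{for all }\mu,\ \eta\ge1,\ 0\le t\le1. \tag{14}$$

Let $\tilde E$ denote expectation with the additional weight $H/EH$. Put $V=\eta S/n$ and $J=\tilde EZ^2$.

We first bound the term containing $B_u$. By (2) and Lemma 1,

$$B_u(|Y|,\eta/V)\ge\tfrac12(\eta/V)^2|Y|^2E_{Y,\eta/V}|g|^2-2KP,$$

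where the expectation on the right is computed at the parameter point $(Y,\eta/V)$. Two comparisons of densities are needed.

(i) Let $f$ be the density of $Y$, and let $V\le2$. The convolution of $f(y)H(y)|y|^2$ with the $N(0,(V/\eta)I_p)$ density is at least $e^{-3p}f(y)H(y)|y|^2$. To see this, apply Jensen's inequality to the logarithm. The convolution lowers $\log f$ by $pV/2$. It does not lower the subharmonic function $j\log|y|^2$, and it raises $j\log(\ell+|y|^2)$ by at most $jpV/\eta\ell\le2p$.

(ii) Fix $s$. If $\eta s\ge n$, restrict $V$ to $[1,1+n^{-1/2}]$. Otherwise restrict $V$ to $[(1+n^{-1/2})^{-1},1]$. The ratio of the densities of $S$ at $s$ under $\eta/V$ and under $\eta$ is then at least

$$\exp[-\tfrac n2(\log V+V^{-1}-1)]\ge\exp[-\tfrac n2(V+V^{-1}-2)]\ge e^{-1/2}.$$

Each of the two intervals has probability bounded away from zero, uniformly in $n$.

By (i), (ii) and Fubini's theorem, there is a constant $c_p>0$, depending only on $p$, such that $\tilde E[VB_u(|Y|,n/S)]\ge c_pJ-2KP$. Therefore

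$$G\ge P(1-\tau)+2j\,\tilde E\frac{\ell}{\ell+|Y|^2}+\frac{\tau c_pJ}{2K}-t\tilde E[VFZ]. \tag{15}$$

Fix $j\ge1+8K/\tau c_p$.

Consider large $\lambda$. If $|y|\ge|\mu|/2$, the ratio $H(y)/H(\mu)$ lies between $(|y|/|\mu|)^{-2}$ and $(|y|/|\mu|)^{2j-2}$. Otherwise it is at most $1+\lambda$, and this case has probability exponentially small in $\lambda$. So $\|H/EH-1\|_4=O(\lambda^{-1/2})$, uniformly in $\ell$ and $\eta\ge1$. By Hölder's inequality and Lemma 1,

$$|\tilde EZ-EZ|\le\|H/EH-1\|_4\,\|\eta^{1/2}Y\|_4\,\|\eta^{1/2}g\|_2=O(\lambda^{-1/8}).$$

Thus $\tilde EZ\le2K+O(\lambda^{-1/8})$. Also $\tilde E(VF-1)^2\le16/n$, so

$$t\tilde E[VFZ]\le2K+O(\lambda^{-1/8})+4(J/n)^{1/2}.$$

Minimizing over $J$ in (15) gives

$$G\ge P-2K-(1+8/c_p)(KP/n)^{1/2}-O(\lambda^{-1/8}).$$

Take $A_p=(1+8/c_p)P^{1/2}$. Then (14) holds for $\lambda\ge\lambda_0$, where $\lambda_0$ does not depend on $\ell$.

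For $\lambda\le\lambda_0$ and $\eta\ge1$, the quantity $\tilde E|Y|^2\le E|Y|^{2j}/E|Y|^{2j-2}$ is bounded uniformly in $\ell$. Choose $\ell$ so large that $\tilde E[\ell/(\ell+|Y|^2)]\ge\frac12$ there. Since $|\tilde E[VFZ]|\le4J^{1/2}$, (15) gives $G\ge j-8K/\tau c_p\ge1$. This proves (14).

Now replace $g$ by $g+\varepsilon e^{-S/2}D^{-1}\psi$. (The factor $D^{-1}$ is Shinozaki's device [11] for changing the loss matrix.) The change in risk is at most

$$E\big[e^{-S/2}\{-2\varepsilon(\operatorname{div}\psi-\eta g'\psi)+\varepsilon^2\eta|\psi|^2/d_s\}\big].$$

The function $e^{-s/2}f_{\mu,\eta}$ is a positive multiple of a mixture of the densities $f_{\mu^*,\eta+1}$. Under each of these, (14) with $t=\eta/(\eta+1)$ shows that the expression in braces has expectation at most

$$\{-2\varepsilon G_0+4(n+2)\varepsilon^2/d_s\}\,ES\cdot EH .$$

This is negative for small $\varepsilon$. □

The same argument shows that the example of Theorem 3 depends on $\sigma^2$ being unknown.

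THEOREM 5. *If $\sigma^2$ is known and $k<p/2+1$, every minimax estimator of the form $h(X'D^{-1}X)X$ is inadmissible.*

PROOF. Let $\sigma^2=1$. Lemma 1 and (2) remain valid. Repeat the last proof with $V=1$, $t=1$, $F=1+\tau B(|y|)/2K$ and $\psi=HFy$, where $\tau\in(0,1]$ is now free. Comparison (ii) and the factors $ES$ and $e^{-S/2}$ are not needed. Since $\tilde E[FZ]\le\tilde EZ+\tau J^{1/2}$, the bound for large $\lambda$ becomes

$$G\ge P-2K-\tau(P+K/2c_p)-O(\lambda^{-1/8}).$$

As $P>2K$, a small $\tau$ makes the constant term positive. The rest of the proof is unchanged. □

## APPENDIX

LEMMA 2. *Let $W$ have the gamma distribution with shape $b$, and let $\kappa=|\Gamma(b+i\omega)|/2\Gamma(b)$. For all sufficiently large $\omega$, $\kappa(1+\omega/b)\le\frac12$ and* (8) *holds.*

PROOF. Put $\tau=\kappa\omega/b$. By Stirling's formula, $\tau\to0$ as $\omega\to\infty$. With $x=-\tau\sin\zeta/(1+\kappa\cos\zeta)$,

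$$\Theta_1(\zeta)=\frac x{1-x}=-\tau\sin\zeta+\tfrac12\tau^2(1-\cos2\zeta)+O(\tau\kappa+\tau^3).$$

Now $|EW^{i\omega}|=2\kappa=o(\tau)$ and $|EW^{2i\omega}|\to0$. So the expectation in (8) equals $\tau^2(\frac12+o(1))$, uniformly in $t$. □

Let $\pi_*$ be the prior density generated by $\nu[a,b,1]$.

LEMMA 3. *For small $\varepsilon$, the density $\pi(\mu,\eta)$ generated by* (10) *satisfies*

$$A^{-1}\pi_*\le\pi\le A\pi_*,\qquad|\mu|\,|\nabla_\mu\pi|\le A\pi . \tag{16}$$

*Moreover, $\pi_*\le A|\mu|^{2-p}\min(1,\lambda^{1/4})$.*

PROOF. Change variables to $\eta$ and $t=\beta/\alpha$. Apart from a factor depending only on $p$, the density generated by $\nu[a',b',f]$ is

$$\frac{\eta^{a'+b'-1-n/2}}{2^{a'+b'}\Gamma(b')}\,I(\lambda),\qquad I(\lambda)=\frac1{\Gamma(a')}\int_0^\infty t^{a'-1}(1+t)^{p/2-a'-b'}f(-\varepsilon\log t)\,e^{-\lambda t/2}\,dt .$$

In all cases used here, $\operatorname{Re}(p/2-a'-b')=-n/2$. Let $I_0$ and $I_1$ be the functions $I$ for the two terms of (10). By the choice of $\kappa$, the ratio of the second term of $\pi$ to the first is at most $|I_1|/2I_0$ in absolute value.

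If $\lambda\le1/\varepsilon$, then $I_0\ge A^{-1}\varepsilon^a$. Also $|I_1|\le Ae^{-a/\varepsilon}$, because $T(-\varepsilon\log t)=0$ for $t\ge e^{-1/\varepsilon}$.

If $\lambda\ge1/\varepsilon$, replace $t$ by $2t/\lambda$ and use $|(1+t)^z-1|\le|z|t$ for $\operatorname{Re}z\le0$. With $\xi=\varepsilon\log(\lambda/2)$, this gives

$$(\lambda/2)^aI_0=L(\xi)+O(\varepsilon),\qquad(\lambda/2)^a|I_1|=L(\xi)T(\xi)+O(\varepsilon).$$

The function $L$ is bounded and bounded away from zero. So $|I_1|\le\frac32I_0$ for all $\lambda$ when $\varepsilon$ is small, and the first part of (16) follows.

Integration by parts gives

$$\int_0^\infty\frac{\lambda t}2\,t^{a-1}(1+t)^{-n/2}e^{-\lambda t/2}\,dt\le a\int_0^\infty t^{a-1}(1+t)^{-n/2}e^{-\lambda t/2}\,dt .$$

Hence $|\mu||\nabla_\mu\pi|\le A\pi_*$, which proves the second part. The last assertion follows from $(1+t)^{-n/2}\le\min(1,t^{-1/4})$. □

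The final lemma uses the method of Blyth [1] in the form given by Brown and Hwang [5]. For $\pi=\pi_*$ and $D=I_p$ it is due to Maruyama and Strawderman [10], who introduced a simultaneous truncation in the scale and the noncentrality.

LEMMA 4. *Let $\pi$ be smooth for $\mu\ne0$ and satisfy* (16). *If its generalized Bayes estimator has $|g|\le As/|y|$, then this estimator is admissible for every $D$.*

PROOF. Write $\langle G\rangle=\iint G\pi f_{\mu,\eta}(y,s)\,d\mu\,d\eta$ and $\Psi=\eta g+\nabla_\mu\log\pi$. Integration by parts in $\mu$ gives $\langle\Psi\rangle=0$. We first show that

$$\langle|\Psi|^2/\eta\rangle\le A\langle\eta\rangle s^2/|y|^2. \tag{17}$$

Since $|\Psi|^2/\eta\le A(\eta s^2/|y|^2+1/\lambda)$, it suffices to bound $\langle1/\lambda\rangle/\langle\eta\rangle$. By (16), this may be done for $\pi_*$.

Under the posterior for $\pi_*$, $\alpha s/2$ and $\beta r/2$ are independent gamma variables with shapes $b>1$ and $a$. Given these, $\mu$ is normal with mean $\alpha y/\eta$ and covariance matrix $\alpha\eta^{-2}I_p$. As $p>2$, the conditional mean of $1/\lambda$ is at most

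$$\frac{A\eta}{\alpha^2|y|^2+\alpha}\le A\Big(\frac1{\alpha|y|^2}+\frac\beta\alpha\Big).$$

So the posterior mean of $1/\lambda$ is at most $As/|y|^2$. The posterior mean of $\eta$ is at least $2b/s$, and (17) follows.

Define the points $w=(\log(1+\lambda),\log\eta)$ and $\hat w=(\log(r/s),-\log s)$ in the plane. For $j\ge1$ let

$$h=h_j=\Big(1-\frac{\log(1+|w|)}{\log(1+j)}\Big)_+,$$

and let $\hat h$ be the same function of $\hat w$. The priors $\pi h_j^2$ are finite and increase with $j$. Let $\Delta_j$ be the excess of the integrated risk of the estimator over the Bayes risk for $\pi h_j^2$. Then

$$\Delta_j\le d_L\iint\frac{|\langle h^2\Psi+2h\nabla_\mu h\rangle|^2}{\langle\eta h^2\rangle}\,dy\,ds .$$

Put $\bar h=\langle\eta h\rangle/\langle\eta\rangle$. Then $\langle h^2\Psi\rangle=\langle(h+\bar h)(h-\bar h)\Psi\rangle$ and $\langle\eta(h+\bar h)^2\rangle\le4\langle\eta h^2\rangle$. By the Schwarz inequality, the integrand is at most

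$$8\langle(h-\bar h)^2|\Psi|^2/\eta\rangle+8\langle|\nabla_\mu h|^2/\eta\rangle .$$

Now use $(h-\bar h)^2\le2(h-\hat h)^2+2\langle\eta(h-\hat h)^2\rangle/\langle\eta\rangle$ and (17). With $\Omega=1+(\eta S)^2|\mu|^2/|Y|^2$, this gives

$$\Delta_j\le A\iint\big\{E[(h-\hat h)^2\Omega]+|\mu|^2|\nabla_\mu h|^2\big\}\frac\pi\lambda\,d\mu\,d\eta . \tag{18}$$

By Lemma 3, the image in $(\lambda,\eta)$ of the measure in (18) is at most $A\min(1,\lambda^{1/4})\,d\log\lambda\,d\log\eta$. It therefore gives mass $O(1+x^2)$ to the set $|w|\le x$.

Let $d=|w-\hat w|$. All moments of $d$ are bounded uniformly in $(\mu,\eta)$, since $\eta S$ is chi-square and both $\eta r/(1+\lambda)$ and its reciprocal have bounded means. Also $E\Omega^{5/4}$ is uniformly bounded, since $p>2$. Finally,

$$|h-\hat h|\le\frac{d(1+d)}{(1+|w|)\log(1+j)},\qquad|\mu||\nabla_\mu h|\le\frac2{(1+|w|)\log(1+j)}.$$

Hence the region $|w|\le2j$ contributes $O(1/\log j)$ to (18).

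In the region $|w|>2j$, $h$ vanishes, and $\hat h$ vanishes unless $d>|w|/2$. The expression in braces is then at most $A|w|^{-4}$, and this region contributes $O(j^{-2})$. Thus $\Delta_j\to0$.

If an essentially different estimator were as good, the average of the two would have strictly smaller risk everywhere. Its improvement, integrated against $\pi h_1^2$, would be a positive lower bound for every $\Delta_j$, a contradiction. □
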